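# Reading the Curvature: Polynomial-Time Extraction of Deep Post-Norm Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable reconstruction of a network from queries is understood only for special architectures. Recent attacks reach deep pre-norm Transformers, but a guarantee for the original design, with ReLU feed-forward layers and Layer Normalization after every residual connection, is missing. We give one for causal Transformers whose number of sublayers is at most their width minus two. The target may be any such network whose weights are perturbed by exponentially small noise, and arithmetic is exact. On a single token, all curvature comes from the normalizations, and we show that it reveals the normalizing factor of every hidden layer. Value queries then learn the single-token map, under any bounded input distribution, in time polynomial in width and depth. Second derivatives at repeated tokens recover every attention head. If each neuron switches with noticeable probability, the result agrees with the target on all sequences of all lengths.

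## 1 Introduction

Transformers [1] are commonly deployed behind interfaces that expose their outputs and hide their weights. How much this hides is a question of learning with queries: can an algorithm that chooses the inputs rebuild the model in polynomial time?

For ReLU networks the obstacle is depth. Inside an activation region the network is affine, so local measurements show only a product of weight matrices. Extraction methods therefore study the boundaries between regions [10, 11]. There may be exponentially many of these, and each must be attributed to a layer. To our knowledge, complete polynomial-time proofs cover only small depth [13, 14].

Recent work has moved from one attention layer [3, 4] to a pre-norm block [5] and to deep stacks [6, 7]. A pre-norm stack has a useful weakness. When its input is scaled up, every block receives almost the same input, and the model behaves like one wide layer [6]. A post-norm stack cannot be flattened in this way, because its first normalization removes the scale.

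In this paper, we show that these normalizations make extraction possible by a different route. Our starting point is the Hessian calculus of Petrov et al. [2], which separates the curvature of a post-norm block by source. Softmax contributes one term, LayerNorm contributes another, and ReLU has zero second derivative. We apply this separation to derivatives in the input, and choose queries that expose one source at a time.

Our contributions are the following.

1. **Access to every hidden layer.** Values inside one activation region determine the normalizing factor of each LayerNorm and the Gram matrix of each sublayer's local affine map.

2. **Learning in time polynomial in depth.** Value queries learn the single-token map, which is a deep normalized ReLU network, under any bounded distribution. We assume no bound on condition numbers or on the number of regions.

3. **Linearized attention.** Directional derivatives of order at most two give a single linear system for all attention layers. Its solution is unique and determines the heads.

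4. **Exact extraction of the full model.** When all neurons switch, these steps recover every sublayer up to orthogonal changes of hidden coordinates.

## 2 Related Work

**Extraction of ReLU networks.** Locating a neuron by bisection and reading it from the change in the local linear map is a standard idea [9, 10, 11], and we use it. Canales-Martínez et al. [12] remove the exponential sign search from the cryptanalytic attack, with a partly heuristic analysis. Chen, Klivans and Meka [13] prove guarantees for one hidden layer. Daniely and Granot [14] treat up to two hidden layers under general-position and structural assumptions. Hessians have also been used to identify smooth networks [17, 18].

**Extraction and identifiability of Transformers.** Bhattamishra et al. [3] learn a single head and, given a learner for its feed-forward part, a one-layer Transformer without normalization. Kim and Kim [4] recover a multi-head layer from repeated-token queries, a device we borrow. Zheng, Chen and Dong [5] attack one pre-RMSNorm block. Konda [8] proves identifiability for LLaMA-style decoders. As far as we know, the multi-block attacks [6, 7] also concern pre-norm models.

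**Structure of LayerNorm and our extension.** Petrov et al. [2] use their curvature decomposition to bound Hessian norms and do not consider learning. Mickus, Paperno and Constant [16] unroll a post-norm stream into a sum whose bias terms lie in a fixed low-dimensional subspace. Proposition 1 below is a form of that observation. Closest in technique is the attack of Carlini et al. [15], which fits the ellipsoid produced by the final normalization to recover the output layer up to an orthogonal matrix. We recover one quadric for every normalization in the network.

## 3 Preliminaries and General Notation

**Architecture.** Tokens lie in $\mathbb R^D$. Put $d=D-1$, and let the columns of $E\in\mathbb R^{D\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. The network has $L$ sublayers, with $L$ even. Odd sublayers compute $\mathrm{LN}(x+\mathrm{SA}(x))$ and even sublayers compute $\mathrm{LN}(x+\mathrm{FFN}(x))$, where

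$$\mathrm{LN}(v)=\gamma\circ\frac{EE^\top v}{\sqrt{|E^\top v|^2/D+\varepsilon}}+\beta,\qquad \mathrm{FFN}(v)=W^{\rm out}\,\mathrm{ReLU}(W^{\rm in}v+b^{\rm in})+b^{\rm out},$$

$$\mathrm{SA}(x)^{(n)}=b^O+\sum_{i=1}^H W_i^O\sum_{n'\le n}\mathrm{softmax}_{n'}\Big(\tfrac{\langle W_i^Qx^{(n)},\,W_i^Kx^{(n')}\rangle}{\sqrt r}\Big)W_i^Vx^{(n')}.$$

Each sublayer has its own parameters. Heads have dimension $r$, and each FFN has $m$ neurons, so there are $M=mL/2$ neurons in total. We write $F(X)$ for the output at the last position of a sequence $X$.

**Queries and computation.** A *value query* returns $F(X)$. A *curvature query* returns the first two derivatives of $t\mapsto F(X+tV)$ at $t=0$, and we use it only where $F$ is analytic. The learner knows the architecture and can sample tokens from a distribution $\mu$. It uses exact real arithmetic, continuous random samples, and real roots of univariate polynomials of degree at most $D$.

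**Assumption 1 (Smoothed target).** We have $L\le D-2$, $r\ge2$ and $Hr\le D$. For a known $B\ge1$:

- $2^{-B}\le\varepsilon\le1$;
- all weights, biases and gains are independent, lie in $[-2^B,2^B]$, and have densities at most $2^B$;
- $\mu$ does not depend on these parameters and is supported in the ball of radius $2^B$.

This covers any network with bounded weights after a uniform perturbation of size $2^{-B}$. Our bounds are polynomial in $B$. The depth condition is mild: six blocks of width 512 give $12\le510$.

**Normal form.** Let $N(u)=u/\sqrt{1+|u|^2}$, a diffeomorphism from $\mathbb R^d$ onto the open unit ball, and write $\hat h=(h,1)$. Then

$$\mathrm{LN}(v)=\Xi\hat h,\qquad h=N\big(E^\top v/\sqrt{D\varepsilon}\big),\qquad \Xi=[\sqrt D\,\mathrm{diag}(\gamma)E,\ \beta].$$

Absorb each $\Xi$ into the next sublayer. This gives $h_0=x$, $h_\ell=N(u_\ell)$ and $F=\Xi_L\hat h_L$. With $h=h_{\ell-1}$,

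$$u_\ell^{(n)}=Rh^{(n)}+b+\sum_{i=1}^H\sum_{n'\le n}\mathrm{softmax}_{n'}\big(\hat h^{(n)\top}K_ih^{(n')}\big)P_ih^{(n')}\qquad(\ell\text{ odd}),\tag{1}$$

$$u_\ell=C^0\hat h+\sum_{j=1}^m a_j\,\mathrm{ReLU}(w_j\cdot\hat h)\qquad(\ell\text{ even}).\tag{2}$$

Score terms that do not depend on $n'$ have cancelled in the softmax. Our learner outputs a network in this form.

Since $N(Ou)=ON(u)$ for orthogonal $O$, each $h_\ell$ can be rotated without changing $F$, provided the adjacent weights are adjusted. We call this a *change of frames*. All recovery statements hold after one common change of frames.

## 4 Transformer Extraction by Components

### 4.1 LayerNorm

On a single token, (1) is affine. So is (2), once the activation pattern is fixed. For a fixed pattern we can therefore write $u_\ell=C_\ell\hat h_{\ell-1}$ with $C_\ell=[A_\ell,\ b_\ell]$. Only normalization curvature remains, and it has a closed form.

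**Proposition 1 (Normalization curvature).** *Define $p_0=x$, $s_0=1$ and*

$$p_\ell=A_\ell p_{\ell-1}+b_\ell s_{\ell-1},\qquad s_\ell=\sqrt{s_{\ell-1}^2+|p_\ell|^2}.\tag{3}$$

*Then $h_\ell=p_\ell/s_\ell$ and $(s_\ell/s_{\ell-1})^2=1+|C_\ell\hat h_{\ell-1}|^2$. Moreover,*

$$p_L=A_L\cdots A_1x+\sum_{\ell=0}^{L-1}c_\ell\,s_\ell(x),\qquad c_\ell=A_L\cdots A_{\ell+2}\,b_{\ell+1}.\tag{4}$$

*Proof.* If $h_{\ell-1}=p_{\ell-1}/s_{\ell-1}$, then $u_\ell=p_\ell/s_{\ell-1}$ and $N(u_\ell)=p_\ell/s_\ell$. Unrolling (3) gives (4). ∎

Thus the Hessian of $p_L$ is $\sum_\ell c_\ell\otimes\nabla^2s_\ell$. Each hidden normalization bends the unnormalized output in one fixed direction. The quadratic relations in (3) let us separate these contributions.

**Theorem 2 (Reading every LayerNorm).** *For almost every parameter vector, the following holds. Let $U$ be a ball of single-token inputs on which the activation pattern is constant. From value queries at $O(D^2)$ random points of $U$, one can almost surely compute in polynomial time:*

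1. *the values of every $s_\ell$ at these points, up to one nonzero factor for each $\ell$;*
2. *the matrix $\Gamma_\ell=C_\ell^\top C_\ell$, for any $\ell$ such that $h_{\ell-1}$ is known at these points.*

The proof is in Appendix B.1. We call this procedure a *reading* of $U$. It observes sublayer $\ell$ without any knowledge of the later sublayers.

### 4.2 Feed-Forward Network

Fix a base token $z_0$. Using $\mathrm{ReLU}(t)=t+\mathrm{ReLU}(-t)$, we may change $C^0$ and the signs of the $w_j$ so that all preactivations are negative at $z_0$. A neuron is *on* at $x$ if its preactivation in the target is then positive. A *partial copy* of the target keeps a set $S$ of these neurons and deletes the others.

**Theorem 3 (Learning the single-token map).** *Let Assumption 1 hold and let $\rho,\eta\in(0,1)$. Put $q=\lceil(M+\ln(2/\eta))/\rho\rceil$. There is a polynomial-time algorithm that uses $q+1$ samples from $\mu$ and $O(D^2(q+Mk_*))$ single-token value queries, where*

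$$k_*=O\big(M+L(B+\log(Dm))+\log(q/\eta)\big).$$

*With probability at least $1-\eta$, it returns the single-token sublayers and the output map of a partial copy satisfying*

$$\Pr_{x\sim\mu}[\text{some neuron outside }S\text{ is on at }x]\le\rho.\tag{5}$$

*It also returns a ball $U_0$ around $z_0$ on which all preactivations are negative.*

The proof is in Appendix B.2. Readings tell the learner whether an undiscovered neuron is on, and in which sublayer. Every bisection therefore finds a new neuron, however many regions its segment crosses.

### 4.3 Self-Attention

We now introduce attention curvature through sequences made of $n-1$ copies of $x+t\delta$ followed by $x$. For an attention sublayer $\ell$, define

$$P^{(\ell)}=\sum_iP_i,\qquad T^{(\ell)}(v)=\sum_i(P_iv)(K_iv)^\top.$$

Let $h'_\ell$ and $h''_\ell$ be the derivatives of the single-token state $h_\ell(x+t\delta)$ at $t=0$. Let $J_\ell=\partial h_L/\partial u_\ell$ along the single-token trajectory of $x$. Interpolation in the sequence length gives access to

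$$\Omega_1=\sum_{\ell\text{ odd}}J_\ell P^{(\ell)}h'_{\ell-1},\qquad \Omega_2=\sum_{\ell\text{ odd}}J_\ell\Big(\tfrac12P^{(\ell)}h''_{\ell-1}+T^{(\ell)}(h'_{\ell-1})\,\hat h_{\ell-1}\Big).\tag{6}$$

Both expressions are linear in the unknowns $P^{(\ell)}$ and $T^{(\ell)}$. For $x\in U_0$, Theorem 3 supplies all their coefficients.

**Theorem 4 (Recovering all heads).** *For almost every parameter vector, given a successful output of Theorem 3, one can almost surely compute every attention sublayer (1), up to the order of its heads. This takes polynomial time and $O(L^2D^4)$ curvature queries on sequences of length at most $L+1$.*

The proof is in Appendix B.3.

### 4.4 Full Transformer

**Theorem 5 (Extraction of post-norm Transformers).** *Under Assumption 1, there is an algorithm using value and curvature queries that runs in time $\mathrm{poly}(D,L,m,B,1/\rho,\log(1/\eta))$. With probability at least $1-\eta$ over the target and the algorithm, it outputs a network $\tilde F$ with $L$ sublayers, $H$ heads per attention sublayer and at most $m$ neurons per FFN, such that:*

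1. *All attention sublayers equal those of the target.*
2. $\Pr_{x\sim\mu}[\tilde F(x)=F(x)]\ge1-\rho$.
3. *Suppose each preactivation of the target takes each sign with probability greater than $\rho$ under $\mu$. Then all sublayers equal those of the target, and $\tilde F(X)=F(X)$ for every sequence $X$ of every length.*

*Proof.* Run Theorems 3 and 4. The latter gives item 1. If no neuron outside $S$ is on at $x$, induction on $\ell$ shows that the partial copy has the same hidden states as the target. So (5) gives item 2. Under the hypothesis of item 3, each neuron is on with probability greater than $\rho$, so (5) forces $S$ to contain every neuron. ∎

## 5 Discussion and Conclusion

We gave a polynomial-time extraction algorithm for deep post-norm ReLU Transformers. A plain ReLU network shows only the product of its layers locally. LayerNorm adds curvature that identifies the factors, and this removes the dependence on the number of activation regions.

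Theorems 2 and 3 use single tokens, so they also apply to unmasked encoders. Theorem 4 needs the causal mask and derivative queries. Replacing those queries by central differences of step $\tau$ gives $P^{(\ell)}$ and $T^{(\ell)}$ with error $O(\tau^2)$ by least squares, but we do not bound the constant.

More generally, we prove nothing about finite precision and report no experiments. Discrete token inputs, smooth activations, $\varepsilon=0$, and depth beyond the width remain open.

## Appendix A. Algebraic Preliminaries

The first two properties follow because a nonzero real-analytic function on a connected open set is nonzero almost everywhere.

**Property 1 (Random evaluation).** On a $k$-dimensional space of analytic functions, evaluation at $k$ independent points drawn from a density is almost surely injective. Indeed, each new point shrinks a nonzero kernel.

**Property 2 (One witness suffices).** Let finitely many functions be jointly analytic in their argument and in a parameter $\theta$ ranging over a Euclidean space. If they are linearly independent for one $\theta$, they are so for almost every $\theta$. Indeed, some evaluation determinant is a nonzero analytic function of $\theta$.

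**Property 3 (Bézout [19]).** A polynomial system has at most as many isolated complex solutions as the product of its degrees.

**Property 4 (Independent square roots [20]).** Let $f_1,\dots,f_k$ be positive, nonconstant, squarefree and pairwise coprime real polynomials. Then the $2^k$ functions $\prod_{i\in I}\sqrt{f_i}$ are linearly independent over the rational functions.

For each of the $2^M$ activation patterns, whether or not it is realized, (3) defines functions that are analytic in $x$ and in the parameters everywhere, since $s_\ell\ge1$. Linear independence of such functions on $\mathbb R^D$ is equivalent to linear independence on any ball.

**Definition 6.** A target is *nondegenerate* if the following hold for every pattern.

- **(N1)** Each $A_\ell$ has rank $d$, each $\Xi_\ell$ is invertible, and $c_1,\dots,c_{L-1}$ are linearly independent.
- **(N2)** The monomials of degree at most two in $x_1,\dots,x_D,s_1,\dots,s_L$, other than the squares $s_\ell^2$, are linearly independent functions of $x$.
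- **(N3)** In each FFN, different patterns of its neurons give different matrices $C_\ell^\top C_\ell$. Also, $C_\ell$ maps each $w_j^\perp$ onto $\mathbb R^d$.
- **(N4)** The linear map (6) is injective. Its domain consists of arbitrary matrices $P^{(\ell)}$ and matrix-valued quadratic forms $T^{(\ell)}$, and its values are pairs of functions of $(x,\delta)$.
- **(N5)** In each attention sublayer, the $K_i$ have rank at least two and independent column spaces. Each $K_i$ is nonzero on $Z_i=\bigcap_{i'\ne i}\ker K_{i'}$. For some $v$, the vectors $P_1v,\dots,P_Hv$ are independent.

Lemma 7 in Appendix C shows that almost every target is nondegenerate. The conditions are invariant under changes of frames.

## Appendix B. Proofs of the Theorems

Throughout this appendix, the target is nondegenerate.

### B.1 Proof of Theorem 2

Every function space below is fixed by the target and $U$, and has dimension $O(D^2)$. By Property 1, we can compute linear relations in these spaces from values at one common set of $O(D^2)$ random points.

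**Step 1: The last scale.** By (N1), the constant $1$ and the coordinates of $F$ span

$$\mathcal Y=\{(\xi^\top p_L+\tau s_L)/s_L:\ \xi\in\mathbb R^d,\ \tau\in\mathbb R\}.$$

Let $\mathcal Y_0$ be the subspace where $\tau=0$ and $\xi\perp c_1,\dots,c_{L-1}$. By (4) and (N1), its nonzero members have the form $\lambda/s_L$ with $\lambda$ affine and nonconstant. Its dimension is $d-L+1\ge2$.

Put $x_0=1$ and solve the linear equation

$$\sum_{k=0}^Dx_kf_k=0,\qquad f_k\in\mathcal Y.$$

Multiply by $s_L$ and compare the coefficients of $x_ks_\ell$, using (N2). This shows that every $f_k$ lies in $\mathcal Y_0$.

A nonzero solution exists, because independent elements $f=\lambda/s_L$ and $f'=\lambda'/s_L$ satisfy $\lambda'f-\lambda f'=0$. In any nonzero solution the $f_k$ span at least two dimensions, since otherwise a product of two nonzero analytic functions would vanish. So we obtain independent $f,f'\in\mathcal Y_0$.

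Their numerators $\lambda,\lambda'$ are coprime. The affine solutions $(\alpha,\alpha')$ of $\alpha'f=\alpha f'$ are therefore the constant multiples of $(\lambda,\lambda')$. For a nonzero solution, $\alpha/f$ is a nonzero multiple of $s_L$.

**Step 2: The quadrics.** Put $\mathcal S_k=\mathrm{span}\{1,x_1,\dots,x_D,s_1,\dots,s_k\}$. Since the $c_\ell$ are independent, $\mathcal S_L=\mathcal S_0+s_L\mathcal Y$, which we now know. We show how to pass from $\mathcal S_k$ to $s_k$ and $\mathcal S_{k-1}$.

Compute the kernel $\mathcal R_k$ of the multiplication map from $\mathrm{Sym}^2\mathcal S_k$ to functions. It contains the formal expressions

$$Q_\ell=s_\ell^2-s_{\ell-1}^2-|p_\ell|^2,\qquad 1\le\ell\le k,$$

where the coordinates of $p_\ell$ lie in $\mathcal S_{\ell-1}$. Subtracting multiples of $Q_k,\dots,Q_1$ in turn removes all squares $s_\ell^2$ from any relation. By (N2), nothing remains. Hence $\mathcal R_k=\mathrm{span}\{Q_1,\dots,Q_k\}$.

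**Step 3: Separating the top scale.** View each $Q\in\mathcal R_k$ as a symmetric map $\mathcal S_k^*\to\mathcal S_k$. Let $Z\subset\mathcal S_k^*$ be the annihilator of $\mathcal S_0$, which is known. It has an unknown basis $e_1,\dots,e_k$ dual to $s_1,\dots,s_k$.

We claim that a nonzero $e\in Z$ satisfies $\dim(\mathcal R_ke)\le1$ if and only if it is a multiple of $e_k$.

For one direction, $Q_ke_k=s_k$ and $Q_\ell e_k=0$ for $\ell<k$. For the other, suppose the first nonzero coordinate of $e$ is $e(s_\ell)=1$, with $\ell<k$. Then

$$Q_\ell e=s_\ell,\qquad Q_{\ell+1}e=e(s_{\ell+1})\,s_{\ell+1}-s_\ell-b_{\ell+1}^\top p_{\ell+1}.$$

The coefficient of $x$ in the second expression is $-b_{\ell+1}^\top A_{\ell+1}\cdots A_1$, which is nonzero by (N1). The two expressions are thus independent, and the claim follows.

To find $e_k$, restrict the quadratic form $\sum_\ell\lambda_\ell Q_\ell$ to $Z$. Its matrix is block diagonal, with last entry $\lambda_k$. At $\lambda_k=0$, the other block is the corresponding matrix for $k-1$. By induction, the determinant is a nonzero polynomial in $\lambda$. Moreover, at almost every point of the hyperplane $\lambda_k=0$, the kernel is exactly $\mathbb Re_k$.

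A random line in $\mathcal R_k$ almost surely meets this hyperplane at such a point. We compute the at most $k$ real roots of the determinant on the line, and test each one-dimensional kernel using the claim. This identifies $\mathbb Re_k$. It also gives $\mathbb Rs_k=\mathcal R_ke_k$ and $\mathcal S_{k-1}=\ker e_k$. Repeating for $k=L,\dots,1$ proves item 1.

**Step 4: Gram matrices.** We now know the values of $c\,(1+|C_\ell\hat h_{\ell-1}|^2)$ for an unknown $c>0$. By (N1), $h_{\ell-1}$ is a submersion, so its image contains an open set. Interpolation therefore recovers the quadratic polynomial $h\mapsto c\,(1+|C_\ell\hat h|^2)$. Its minimum is $c$, because $A_\ell$ is surjective. This determines $\Gamma_\ell$. ∎

### B.2 Proof of Theorem 3

Draw $z_0,\dots,z_q$ from $\mu$, and consider the segments $z_0+t(z_i-z_0)$ for $t\in[0,1]$. We work on the event of Lemma 8, which has probability at least $1-\eta/2$. It allows a reading at every point of these segments with $t\in2^{-k_*}\mathbb Z$. Let $U_0$ be the ball used at $z_0$.

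**Step 1: Initialization.** Read $U_0$. Since $h_0=x$ is known, we obtain $\Gamma_1$. Any factorization $\Gamma_1=C^\top C$ with $d$ rows has $C=OC_1$ for an orthogonal $O$. Adopt this frame. Then $h_1$ is known on $U_0$, which gives $\Gamma_2$, and so on. Finally, affine interpolation gives $\Xi_L$. We now have the partial copy with $S=\emptyset$, and the frames stay fixed from here on.

**Step 2: Detecting missing neurons.** Call a point *explained* if no neuron outside $S$ is on there. Given a reading at the point, examine $\ell=1,2,\dots$ in order.

If no missing neuron of an earlier sublayer is on, the copy computes $h_{\ell-1}$ correctly on the ball. The reading then gives the true $\Gamma_\ell$. By (N3), this equals the copy's Gram matrix exactly when no missing neuron of sublayer $\ell$ is on. So we can decide whether the point is explained and, if it is not, find the first failing sublayer.

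**Step 3: Adding a neuron.** Suppose some $z_i$ is unexplained. Bisect its segment $k_*$ times, keeping an explained endpoint $z^-$ and an unexplained endpoint $z^+$. Let $\ell$ be the first failing sublayer at $z^+$. We know $h_{\ell-1}$ at both endpoints, both Gram matrices $\Gamma^\pm$, and the matrix $C^-$ of sublayer $\ell$ at $z^-$.

Some missing neuron $(a,w)$ of this sublayer changes sign between the endpoints. By Lemma 8, no other neuron of the sublayer does. Hence $C^+=C^-+aw^\top$, and

$$\hat h^\top(\Gamma^+-\Gamma^-)\hat h=(w\cdot\hat h)\,\big(2a^\top C^-\hat h+|a|^2\,w\cdot\hat h\big).\tag{7}$$

At a zero of the first factor on the interval, the second equals $2\langle a,u_\ell\rangle$. By Lemma 8, this exceeds $2|a|\nu$ in absolute value. The second factor varies by at most $|a|\Lambda2^{-k_*}<|a|\nu$ on the interval, so it keeps its sign.

Factor the known quadratic form (7) into two linear forms. Take as $w$ the factor that changes sign, oriented to be negative at $z^-$. Its positive scale is immaterial, since $a$ scales inversely. On $w^\perp$, the other factor is $2a^\top C^-$, which determines $a$ by (N3). Add this neuron to $S$.

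**Step 4: Termination and error.** After at most $M$ rounds, all $z_i$ are explained. Stored readings can be reused, so at most $q+1+Mk_*$ readings are made.

Condition on the target and $z_0$. For a fixed set $S$ that violates (5), the probability that all of $z_1,\dots,z_q$ are explained is at most $(1-\rho)^q$. A union bound over all sets gives $2^M(1-\rho)^q\le\eta/2$. ∎

### B.3 Proof of Theorem 4

**Step 1: Linearization.** Take $x\in U_0$, and query $n-1$ copies of $x+t\delta$ followed by $x$. By causality, the copies follow the single-token trajectory of $x+t\delta$.

At the input of an attention sublayer, write $h$ for their common state and $g$ for the state of the last token. With $\kappa=(n-1)/n$, equation (1) for the last token becomes

$$u=C_\ell\hat g+\sum_i\pi_iP_i(h-g),\qquad \pi_i=\frac{\kappa e^{\zeta_i}}{1-\kappa+\kappa e^{\zeta_i}},\qquad \zeta_i=\hat g^\top K_i(h-g).$$

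At $t=0$ we have $g=h$ in every sublayer, and no preactivation vanishes. The recursion therefore defines a final state $g_L(t,\kappa)$ that is analytic near $(0,\kappa)$ for every real $\kappa$.

We have $h-g=O(t)$ and $\pi_i=\kappa+\kappa(1-\kappa)\zeta_i+O(\zeta_i^2)$. By induction, after $k$ blocks the coefficients of $t$ and $t^2$ in $g$ are polynomials in $\kappa$ of degrees at most $k$ and $2k$. Curvature queries with $n=1,\dots,L+1$, together with the known $\Xi_L$, thus determine both polynomials for $g_L$.

At $\kappa=0$, the last token follows the trajectory of $x$, and $\partial_\kappa\pi_i=e^{\zeta_i}$. The chain rule gives

$$\partial_\kappa g_L(t,0)=\sum_{\ell\text{ odd}}J_\ell\sum_ie^{\hat h_{\ell-1}(x)^\top K_i\Delta_\ell}\,P_i\Delta_\ell,\qquad \Delta_\ell=h_{\ell-1}(x+t\delta)-h_{\ell-1}(x).$$

The coefficients of $t$ and $t^2$ here are $\Omega_1$ and $\Omega_2$. System (6) has $O(LD^4)$ unknowns. By (N4) and Property 1, that many random pairs $(x,\delta)$ determine every $P^{(\ell)}$ and $T^{(\ell)}$. We also obtain $R=A_\ell-P^{(\ell)}$ and $b=b_\ell$.

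**Step 2: The span of the score matrices.** Fix $\ell$ and omit it from the notation. By (N5), for almost every $v$ the row space of $T(v)$ is $\mathrm{span}_i\{K_iv\}$. Compute the space $\mathcal K$ of matrices $Y$ such that $Yv$ lies in this row space for almost every $v$. The condition is

$$Yv\wedge K_1v\wedge\dots\wedge K_Hv=0,$$

so $O(D^2)$ random vectors suffice by Property 1.

The column spaces of the $K_i$ are independent. Any $Y\in\mathcal K$ therefore splits as $\sum_iY_i$, with $Y_iv\wedge K_iv=0$ for all $v$. Since $K_i$ has rank at least two, two coordinates of $K_iv$ are coprime linear forms. Unique factorization then forces $Y_i=y_iK_i$ for a constant $y_i$. Thus $\mathcal K=\mathrm{span}\{K_i\}$.

**Step 3: Individual heads.** Independence of the column spaces also gives

$$\ker\sum_iy_iK_i=\bigcap_{i:\,y_i\ne0}\ker K_i.$$

By (N5), the rank along a random line in $\mathcal K$ drops at exactly $H$ points. At each of them one $y_i$ vanishes, and the kernel is $Z_i$. We find these points among the roots of a largest minor that is not identically zero on the line.

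Now $\{Y\in\mathcal K:YZ_i=0\}$ is the hyperplane $y_i=0$. Intersecting all but one of these hyperplanes gives $\tilde K_i=K_i/\lambda_i$, for unknown $\lambda_i\ne0$. The identity $T(v)=\sum_i(\lambda_iP_iv)(\tilde K_iv)^\top$ then determines each $\lambda_iP_i$. These matrices are linearly independent, so $P=\sum_i\lambda_i^{-1}(\lambda_iP_i)$ determines each $\lambda_i$. ∎

## Appendix C. Additional Theoretical Properties

**Lemma 7 (Genericity).** *If $L\le D-2$, $r\ge2$ and $Hr\le D$, almost every target is nondegenerate.*

*Proof.* There are finitely many patterns. By Property 2 and its analogue for polynomial minors, it suffices to give one witness for each condition and pattern.

Let $\theta^*$ have all weights and biases zero and all gains equal to $\sqrt\varepsilon$. Then $A_1=E^\top/\sqrt{D\varepsilon}$ and $A_\ell=I$ for $\ell\ge2$. With $u=A_1x$, for $k\ge1$ and every pattern,

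$$h_k=u/s_k,\qquad s_k=\sqrt{1+k|u|^2}.$$

*(N1).* The ranks are correct at $\theta^*$. The matrix $\Xi_\ell$ is invertible when $\gamma=\beta=\mathbf 1$. Starting from $\theta^*$, the biases $b^O$ and $b^{\rm out}$ make the vectors $c_\ell=b_{\ell+1}$ arbitrary.

*(N2).* This holds at $\theta^*$ by Property 4.

*(N3).* Start from $\theta^*$, where $C_\ell=[I,0]$, and set $w_j=(0,1)$. Then $C_\ell$ maps $w_j^\perp$ onto $\mathbb R^d$. If we also take $a_j\ne0$, two patterns that differ at $j$ give Gram matrices with different last diagonal entries.

*(N5).* The matrix $K_i$ is $\Xi^\top W_i^{Q\top}W_i^K\Xi/\sqrt r$ with its last column deleted. Here $\Xi$ is the preceding affine map, equal to $[I,0]$ in the first sublayer, and it generically has rank $D$. Since $Hr\le D$, generic query matrices give independent column spaces. The row spaces are generic subspaces of dimension between $2$ and $r$, in a space of dimension at least $d$. As $(H-1)r\le D-2<d$, none lies in the sum of the others. Finally, $W_i^O$ and $W_i^V$ can make the $H\le d$ vectors $P_iv$ arbitrary.

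*(N4).* Work at $\theta^*$ and suppose $\Omega_1=\Omega_2=0$. First restrict to $x,\delta\in\mathbf 1^\perp$, and use $u$ as the input coordinate. Write $\mathrm Dh_k$ for the Jacobian in $u$, and multiply both identities by $(\mathrm Dh_L)^{-1}$.

The terms of the first sublayer become polynomials. For $\ell=k+1\ge3$, the factor $J_\ell$ becomes $(\mathrm Dh_k)^{-1}$. Denote the unknowns of this sublayer by $\bar P_k$ and by

$$T^{(\ell)}(\delta)\hat h=T_k^0(\delta)+T_k^1(\delta)h.$$

Take $u=tv$ with $|v|=1$, and $\delta=\alpha v+\delta_\perp$ with $\delta_\perp\perp v$. Let $\Pi$ project onto $v^\perp$. Differentiating $h_k=u/s_k$ gives

$$h'_k=s_k^{-3}\alpha v+s_k^{-1}\delta_\perp,\qquad \Pi h''_k=-2kt\alpha\,s_k^{-3}\delta_\perp,\qquad (\mathrm Dh_k)^{-1}=s_k^3\,vv^\top+s_k\Pi.$$

The functions $s_k^{-2j}=(1+kt^2)^{-j}$, for $k,j\ge1$, are linearly independent modulo polynomials, as their poles show. The same holds for $ts_k^{-2j}$.

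Applying $\Pi$ to the first identity shows that $\alpha\sum_ks_k^{-2}\,\Pi\bar P_kv$ is a polynomial in $t$. Hence $\Pi\bar P_kv=0$ for every $v$, so $\bar P_k=\omega_kI$ for a scalar $\omega_k$.

In the second identity, the $T_k^0$ term is $s_k$ times a rational function of $t$. Terms of every other kind are rational. By Property 4, each $T_k^0$ term vanishes separately, and setting $t=0$ gives $T_k^0=0$.

Applying $\Pi$ to what remains shows that

$$\sum_kts_k^{-2}\Big[\Pi\,T_k^1\big(s_k^{-2}\alpha v+\delta_\perp\big)v-k\omega_k\alpha\,\delta_\perp\Big]$$

is a polynomial in $t$. So each bracket vanishes as a polynomial in $s_k^{-2}$. Its constant term is $\Pi T_k^1(\delta_\perp)v-k\omega_k\alpha\delta_\perp$. Since $\alpha$ is arbitrary, $\omega_k=0$.

Evaluating the bracket at $s_k^{-2}=1$ now gives $\Pi T_k^1(\delta)v=0$ for all $v$ and $\delta$. Therefore $T_k^1(\delta)=\varphi_k(\delta)I$ for a quadratic form $\varphi_k$.

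Finally, the component along $v$ shows that $\sum_kt\,\varphi_k(s_k^{-2}\alpha v+\delta_\perp)$ is a polynomial. The coefficient of $ts_k^{-4}$ is $\alpha^2\varphi_k(v)$, so $\varphi_k=0$.

Only the first sublayer remains in (6). Since $J_1$ is invertible, the identities for all $x,\delta\in\mathbb R^D$ give $P^{(1)}=0$ and $T^{(1)}=0$. ∎

For the last lemma, note that $N$ is 1-Lipschitz and that the coefficients in (1) and (2) have norm $2^{O(B+\log(Dm))}$. Hence there is a known $\Lambda=2^{O(L(B+\log(Dm)))}$ that bounds the Lipschitz constant of every preactivation, both in $x$ and in $t$ along the segments of Appendix B.2. We choose $\Lambda$ so that it also bounds the Lipschitz constant in $t$ of the second factor of (7), divided by $|a|$.

**Lemma 8 (Margins).** *Define*

$$\nu=\frac{\eta}{8qMmD\,2^{M+L+B}},\qquad k_*=\lceil\log_2(\Lambda/\nu)\rceil+1,\qquad \nu'=\frac{\eta}{8qM(2^{k_*}+1)2^B}.$$

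*Under Assumption 1, with probability at least $1-\eta/2$, the following hold on all $q$ segments.*

1. *Wherever the preactivation of a neuron $j$ in sublayer $\ell$ vanishes, all other preactivations of that sublayer exceed $\nu$ in absolute value, and so does $\langle a_j/|a_j|,u_\ell\rangle$. In particular, those other neurons do not switch within distance $2^{-k_*}$ in $t$.*
2. *At every point with $t\in2^{-k_*}\mathbb Z$, all preactivations exceed $\nu'$ in absolute value. In particular, none vanishes on the ball of radius $\nu'/\Lambda$ around that point.*

*Proof.* Condition on the segments, which are independent of the target.

Fix a segment, a neuron $j$ of sublayer $\ell$, and a pattern of the earlier neurons. The corresponding preactivation is analytic in $t$. It vanishes identically for at most one value of $b_j^{\rm in}$, so almost surely it does not.

Each of its zeros solves the system

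$$Q_1=\dots=Q_{\ell-1}=0,\qquad w_j\cdot(p_{\ell-1},s_{\ell-1})=0$$

in the unknowns $(t,s_1,\dots,s_{\ell-1})$. The Jacobian of the quadrics with respect to the $s_k$ is triangular, with diagonal entries $2s_k\ne0$. Near the solution, the quadrics therefore define a complex curve parametrized by $t$, and so the solution is isolated. Property 3 allows at most $2^L$ such zeros. Summing over patterns, the true preactivation has at most $2^{M+L}$ zeros on the segment.

These zeros do not depend on $b^{\rm out}$ or on $b^{\rm in}_{j'}$ for $j'\ne j$ in sublayer $\ell$. At a given zero, the preactivation of neuron $j'$ is $b_{j'}^{\rm in}$ plus a quantity independent of it. Its conditional density is thus at most $2^B$.

Similarly, $u_\ell$ contains the summand $E^\top b^{\rm out}/\sqrt{D\varepsilon}$. Some coordinate of $b^{\rm out}$ therefore enters $\langle a_j/|a_j|,u_\ell\rangle$ with a coefficient of absolute value at least $1/D$. The conditional density of this quantity is at most $D2^B$.

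By a union bound, item 1 fails with probability at most $qM\,2^{M+L}\cdot m\cdot2\nu D2^B=\eta/4$.

The points in item 2 do not depend on the target. At each of them, every preactivation has density at most $2^B$ through its own bias. So item 2 fails with probability at most $q(2^{k_*}+1)M\cdot2\nu'2^B=\eta/4$. ∎
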